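\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LOLP}{\mathsf{LOLP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Decay of the Loss of Load Probability with Battery Size:
A Balance Equation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A battery makes a renewable generator more reliable, and sizing it
requires knowing how fast reliability improves with capacity. Deulkar,
Nair and Kulkarni studied this question for nonzero net generation
rates modulated by a finite, irreducible, reversible Markov chain. They
showed that under positive drift the loss of load probability ($\LOLP$)
decays exponentially in the capacity, and characterized the decay rate
both by a cumulant generating function and as an eigenvalue. We give a
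short proof of their full theorem from two steady state balance
equations and the Perron--Frobenius theorem. It needs no large
deviations theory, spectral expansion, duality or stopping times. It
also dispenses with reversibility, and determines the $\LOLP$ under
positive drift up to constant factors at every capacity.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{renewable} generator equipped with a battery fails to
serve its load when a deficit occurs and the battery is empty. How
often does this happen, and how much does a larger battery help? Since
the charge depends on the past of both supply and demand, these
questions seem to call for a study of the long, rare spells of deficit
that drain a large battery.

Deulkar, Nair and Kulkarni~\cite{DNK} gave an answer for net generation
driven by a finite Markov chain. Their main theorem
\cite[Theorem~2]{DNK} says that if average generation exceeds average
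demand, the loss of load probability ($\LOLP$) decays exponentially in
the capacity. It also gives two descriptions of the decay rate. The
proof passes to a reversed system and then to an infinite buffer. It
draws on the spectral analysis of Mitra~\cite{Mitra}, on a large
deviations theorem for queues~\cite{BigQueues}, and on results equating
the finite and infinite buffer exponents~\cite{Toomey,BigQueues}.

This paper proves the theorem by comparing the load lost at an empty
battery with the energy spilled at a full one. Under positive drift
the mean rate of spillage is easy to estimate: it lies between the
average surplus and the peak surplus, whatever the capacity $B$. A
balance equation shows that the mean rate of lost load is
$e^{-\lambda B}$ times that of spillage, up to fixed positive weights.
This yields the upper and lower bounds together. The argument applies
to \emph{every} positive zero $\lambda$ of the cumulant generating
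function. Since the $\LOLP$ has only one decay rate, there is only one
such zero, and both descriptions of the rate follow.

The balance equations themselves are known. They are instances of the
relations between boundary loss rates given by the martingale of
Asmussen and Kella~\cite{AK}. D'Auria, Ivanovs, Kella and
Mandjes~\cite{DIKM} solve the full system of such relations by spectral
methods. Closest in spirit is the work of Asmussen and
Pihlsg{\aa}rd~\cite{AP}, who pair a linear identity with an exponential
one to find the loss rate of a reflected L\'evy process, and treat
Markov modulation through a system involving many roots. Our
contribution is the short deduction of the theorem of~\cite{DNK} from
just the two equations with positive coefficients, without solving for
the loss rates.

Section~\ref{sec:model} sets up the model and the balance equations.
Section~\ref{sec:main} proves the main theorem from two short lemmas
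and compares the proof with other routes. It also records the negative
drift theorem of~\cite{DNK}, which follows from the same equations.
That theorem and both lemmas are proved in the appendices.

\section{Model and Preliminaries}\label{sec:model}

We use the model of~\cite{DNK}, a finite buffer Markov modulated fluid
queue~\cite{AMS,Mitra}, but do not assume reversibility. Let $X(t)$ be
an irreducible, right-continuous Markov chain on a finite set $S$, with
rate matrix $Q$ and invariant distribution $\pi$ (a row vector). In
state $i$, generation minus demand equals $r_i\ne0$, and both signs
occur. Write $R=\operatorname{diag}(r_i)$, $S_-=\{i:r_i<0\}$, and
\[
\bar r=\max_i r_i,\qquad \underline r=\min_i r_i,\qquad
r_*=\min_{i\in S_-}|r_i|.
\]
The \emph{drift} is $\Delta=\sum_i\pi_ir_i$.

The battery has capacity $B>0$ (denoted $b_{\max}$ in~\cite{DNK}) and
charge $b(t)\in[0,B]$. With $z_+=\max(z,0)$, load is lost and energy is
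spilled at the respective rates
\[
L(t)=(-r_{X(t)})_+\one_{\{b(t)=0\}},\quad
O(t)=(r_{X(t)})_+\one_{\{b(t)=B\}}.
\]
The charge is continuous and piecewise linear, with right derivative
\begin{equation}\label{eq:dynamics}
\dot b(t)=r_{X(t)}+L(t)-O(t).
\end{equation}
Symbols without a time argument refer to the steady state of the Markov
process $(b(t),X(t))$.\footnote{The steady state exists because the
process is Feller on a compact space. It is unique because a long
enough stay in $S_-$ empties the battery regardless of its initial
charge.} An empty battery starts charging at once in a state outside
$S_-$, so
\[
\LOLP=\Prob[b=0]=\Prob[b=0,\ X\in S_-]=\Prob[L>0].
\]
In particular,
\begin{equation}\label{eq:compare}
r_*\,\LOLP\le\E[L]\le|\underline r|\,\LOLP .
\end{equation}

The next lemma contains all that the main proof needs to know about the
steady state. It expresses the fact that $b(t)$ and
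$e^{-\theta b(t)}h_{X(t)}$ have constant means; see
Appendix~\ref{app:balance}.

\begin{lemma}\label{lem:balance}
For every $B>0$,
\begin{equation}\label{eq:energy}
\E[O]=\Delta+\E[L].
\end{equation}
If a real $\theta\ne0$ and $h\in\mathbb R^S$ satisfy $Qh=\theta Rh$,
then also
\begin{equation}\label{eq:weighted}
\E[h_XL]=e^{-\theta B}\,\E[h_XO].
\end{equation}
\end{lemma}

\subsection{Two state example}

Let $r_1=-d$ and $r_2=g-d$, where $0<d<g$, and let $Q_{1,2}=\alpha$ and
$Q_{2,1}=\beta$. Suppose $\Delta\ne0$. Then $Qh=\theta Rh$ holds with
\[
\theta=\frac{\alpha}{d}-\frac{\beta}{g-d}
=\frac{(\alpha+\beta)\Delta}{d(g-d)},\qquad
h=\begin{bmatrix}\alpha(g-d)\\ \beta d\end{bmatrix}.
\]
Load is lost only in state~1 and energy is spilled only in state~2, so
Lemma~\ref{lem:balance} reads
$h_1\E[L]=e^{-\theta B}h_2(\Delta+\E[L])$. As $\E[L]=d\,\LOLP$, we
recover the formula of~\cite{DNK}:
\begin{equation}\label{eq:two}
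\LOLP=\frac{\Delta/d}{(h_1/h_2)\,e^{\theta B}-1}.
\end{equation}
With more states the two equations need not determine the $\LOLP$.
However, if $\Delta$ and $h$ are positive, they still determine it up
to constant factors.

\section{Large Battery Asymptotics}\label{sec:main}

As \eqref{eq:two} illustrates, the benefit of a large battery depends
on the sign of the drift. Both theorems below concern the model of
Section~\ref{sec:model}.

\subsection{Negative drift: A floor on the $\LOLP$}

The following is \cite[Theorem~1]{DNK}. It plays no part in the main
proof, and is derived as a by-product in Appendix~\ref{app:negative}.

\begin{theorem}\label{thm:negative}
If $\Delta<0$, then $\LOLP>|\Delta|/|\underline r|$ for every $B>0$.
The limit of the $\LOLP$ as $B\to\infty$ exists and is at least
$|\Delta|/|\underline r|$, with equality when $|S_-|=1$.
\end{theorem}

\subsection{Positive drift: Exponential decay of the $\LOLP$}

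We first recall the cumulant generating function used in~\cite{DNK}.
Fix $q>\max_i(-Q_{i,i})$. Let $\{Z_k\}$ be a discrete time Markov chain
with transition matrix $P=I+Q/q$ and any initial law. Let $\{Y_k\}$ be
i.i.d.\ exponential variables of rate $q$, independent of $\{Z_k\}$.
For $\theta\ge0$, set
\[
U_k=-\sum_{j=1}^k r_{Z_j}Y_j,\qquad
\Lambda(\theta)=\lim_{k\to\infty}\frac1k\log\E[e^{\theta U_k}].
\]
Lemma~\ref{lem:perron} below shows that the limit exists, possibly as
$+\infty$.

\begin{theorem}\label{thm:main}
If $\Delta>0$, then $\lambda:=\sup\{\theta>0:\Lambda(\theta)<0\}$ lies
in $(0,\infty)$, is the smallest positive eigenvalue of
$R^{-1}Q^\top$, and satisfies
\[
\lim_{B\to\infty}\frac{\log\LOLP}{B}=-\lambda .
\]
Furthermore, $Qh=\lambda Rh$ for a vector $h$ with positive entries.
With $\kappa=\max_ih_i/\min_ih_i$, we have for every $B>0$
\begin{equation}\label{eq:bounds}
\frac{\Delta}{\kappa|\underline r|}\,e^{-\lambda B}
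\le\LOLP\le\frac{\kappa\bar r}{r_*}\,e^{-\lambda B}.
\end{equation}
\end{theorem}

The first sentence is \cite[Theorem~2]{DNK}, here without the
assumption of reversibility.

\textit{Connection with the two state example:} For $\Delta>0$, the
exponent $\theta$ in \eqref{eq:two} is $\lambda$. For $\Delta<0$ it is
negative, and \eqref{eq:two} decreases to the floor $|\Delta|/d$.

\subsection*{Proof of Theorem~\ref{thm:main}}

We use the Perron--Frobenius theorem in the following form
\cite[Section~8.3]{Meyer}. An irreducible nonnegative matrix has
exactly one nonnegative eigenvector whose entries sum to one. These
entries are all positive, and the corresponding eigenvalue is the
spectral radius, which is positive.

Put $\theta_*=q/|\underline r|$. For $0\le\theta<\theta_*$, the
diagonal entries of $qI+\theta R$ are positive, so
\[
M(\theta)=(qI+\theta R)^{-1}(qI+Q)
\]
is nonnegative and irreducible. Let $\rho(\theta)$ be its spectral
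radius and $h(\theta)$ the eigenvector just described. Neither depends
on $B$. By the definition of $M(\theta)$,
\begin{equation}\label{eq:factor}
Q-\theta R=(qI+\theta R)(M(\theta)-I).
\end{equation}
We need the following standard facts (compare \cite[Lemma~4]{DNK} and
\cite[Section~3.1]{DZ}), which are proved in
Appendix~\ref{app:perron}.

\begin{lemma}\label{lem:perron}
(i) $\Lambda=\log\rho$ on $[0,\theta_*)$, and $\Lambda=\infty$ on
$[\theta_*,\infty)$.
(ii) $\rho$ is continuous, and $\rho(\theta)\to\infty$ as
$\theta\uparrow\theta_*$.
(iii) If $\Delta>0$, then $\rho(\theta)<1$ for all small $\theta>0$.
\end{lemma}

\textit{Step 1: Every positive root of $\rho=1$ is the decay rate.}
Let $\theta\in(0,\theta_*)$ satisfy $\rho(\theta)=1$. Put
$h=h(\theta)$ and $\kappa=\max_ih_i/\min_ih_i$. By \eqref{eq:factor} we
have $Qh=\theta Rh$, so \eqref{eq:weighted} gives
\[
\kappa^{-1}e^{-\theta B}\,\E[O]\le\E[L]\le\kappa\,e^{-\theta B}\,\E[O].
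\]
Now $\E[O]\ge\Delta$ by \eqref{eq:energy}, and $O\le\bar r$. Together
with \eqref{eq:compare}, this proves \eqref{eq:bounds} with $\theta$ in
place of $\lambda$. Since $\Delta>0$, it follows that
$B^{-1}\log\LOLP\to-\theta$.

\textit{Step 2: There is exactly one such root, namely $\lambda$.}
A root exists by Lemma~\ref{lem:perron}(ii),(iii) and the intermediate
value theorem. It is unique by Step~1, since a function has at most one
limit. By continuity, $\rho<1$ between $0$ and the root, and $\rho>1$
between the root and $\theta_*$. Lemma~\ref{lem:perron}(i) now shows
that the root equals $\sup\{\theta>0:\Lambda(\theta)<0\}=\lambda$.

\textit{Step 3: $\lambda$ is the smallest positive eigenvalue.}
A number $\theta\in(0,\theta_*)$ is an eigenvalue of $R^{-1}Q^\top$
exactly when $Q-\theta R$ is singular. By \eqref{eq:factor}, this means
that $1$ is an eigenvalue of $M(\theta)$. That is true for
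$\theta=\lambda$, and false for $0<\theta<\lambda$, where the spectral
radius is less than one. \hfill$\blacksquare$

\medskip
\textit{Comparison with other routes:} The shortest alternative we
know combines two classical tools. Time reversal and two-barrier
duality express the $\LOLP$ as an exit probability of the unreflected
process; see \cite[Chapter~XIV]{APQ} and \cite[Section~3]{Ivanovs}. One
then stops an exponential martingale, as in the bounds of~\cite{PR} for
fluid queues and~\cite{CPR} for finite buffers. That route still needs
a positive eigenvector, and Lemma~\ref{lem:perron} or an equivalent to
identify the exponent. Its lower bound also needs a further estimate,
such as a positive probability of never returning to the starting
level under the tilted law. Here Lemma~\ref{lem:balance} replaces the
reversal, the duality and the stopping argument, and the further
estimate becomes $\E[O]\ge\Delta$.

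One can also start from exact formulas for the stationary
law~\cite{Rogers,Ivanovs}, but these require first passage matrices to
be constructed. Finally, the link between the decay rate and a Perron
root is familiar from the theory of effective bandwidths~\cite{EM}. It
is usually established through convexity and differentiability of that
root, neither of which is used here.

\section{Concluding Remarks}

Under positive drift, two balance equations determine the $\LOLP$ of
the Markov modulated model up to factors independent of the capacity.
This has a consequence for sizing. Let $c_1$ and $c_2$ be the lower and
upper prefactors in \eqref{eq:bounds}. A target $\LOLP\le\delta$ is met
if $B\ge\lambda^{-1}\log(c_2/\delta)$, and is missed if
$B<\lambda^{-1}\log(c_1/\delta)$. The estimate
$B\approx\lambda^{-1}\log(1/\delta)$ proposed in~\cite{DNK} therefore
has a bounded additive error as $\delta\downarrow0$, in agreement with
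the case study there. We have not optimized $c_1$ and $c_2$, and they
can be far apart when the entries of $h$ vary widely.

\appendices

\section{Proof of Theorem~\ref{thm:negative}}\label{app:negative}

The rates $-r_i$ have positive drift, so Theorem~\ref{thm:main}
supplies $\mu>0$ and a positive vector $h$ with $Qh=-\mu Rh$. For the
original rates, \eqref{eq:weighted} with $\theta=-\mu$ gives
\[
\E[h_XO]=e^{-\mu B}\,\E[h_XL].
\]
We have $\E[L]\ge|\Delta|$ by \eqref{eq:energy}, and
$L\le|\underline r|$. Hence $\E[O]$ is positive and tends to zero as
$B\to\infty$. Thus $\E[L]=|\Delta|+\E[O]$ exceeds $|\Delta|$ and
converges to it. By \eqref{eq:compare}, whose two bounds coincide when
$|S_-|=1$, it only remains to show that the $\LOLP$ has a limit.

We check that it is nonincreasing in $B$. Drive two batteries of
capacities $B_1<B_2$ by the same chain, each in its steady state. A
stay in $S_-$ of length $B_2/r_*$ empties both, so they are
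simultaneously empty at an almost surely finite time $T$. By
\eqref{eq:dynamics}, $b_1-b_2$ cannot increase while it is positive.
Hence $b_1(t)\le b_2(t)$ for $t\ge T$, and
\[
\Prob[b_2(t)=0]\le\Prob[b_1(t)=0]+\Prob[T>t].
\]
Letting $t\to\infty$ completes the proof. \hfill$\blacksquare$

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Run the process in steady state. For $\phi\in C^1[0,B]$ and
$h\in\mathbb R^S$, the mean of $\phi(b(t))h_{X(t)}$ is constant, so
\begin{align*}
0={}&\E\big[\big(\phi(b(t))-\phi(b(0))\big)h_{X(t)}\big]\\
&+\E\big[\phi(b(0))\big(h_{X(t)}-h_{X(0)}\big)\big].
\end{align*}
Divide by $t$ and let $t\downarrow0$. Bounded convergence applies to
the first term, since $|\dot b|\le\max_i|r_i|$. By the Markov property,
the second term equals $\E[\phi(b)((e^{tQ}-I)h)_X]$. Using
\eqref{eq:dynamics}, we obtain
\[
\E\big[\phi'(b)(r_X+L-O)h_X+\phi(b)(Qh)_X\big]=0.
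\]
The choice $\phi(x)=x$, $h=\one$ gives \eqref{eq:energy}. If instead
$\phi(x)=e^{-\theta x}$ and $Qh=\theta Rh$, the terms in $r_X$ cancel,
leaving $\theta\,\E[e^{-\theta b}(L-O)h_X]=0$. This is
\eqref{eq:weighted}, because $b=0$ when $L>0$ and $b=B$ when $O>0$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:perron}}\label{app:perron}

(i) Let $\nu$ be the law of $Z_1$. For $0\le\theta<\theta_*$,
conditioning on $\{Z_j\}$ gives
\[
\E[e^{\theta U_k}]=\E\prod_{j=1}^k\frac{q}{q+\theta r_{Z_j}}
=\nu M(\theta)^k\one .
\]
The vector $\one$ lies between two positive multiples of $h(\theta)$.
So the right side lies between two fixed positive multiples of
$\rho(\theta)^k$, and $\Lambda(\theta)=\log\rho(\theta)$. For
$\theta\ge\theta_*$ we have $\E[e^{-\theta\underline rY_1}]=\infty$. A
state of rate $\underline r$ occurs among $Z_1,\dots,Z_{|S|}$ with
positive probability, so $\E[e^{\theta U_k}]=\infty$ for all
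$k\ge|S|$.

(ii) Let $\theta_n\to\theta$ in $[0,\theta_*)$. Note that
$\rho(\theta_n)=\one^\top M(\theta_n)h(\theta_n)$. Every limit point of
the probability vectors $h(\theta_n)$ is therefore a nonnegative
eigenvector of $M(\theta)$, and so equals $h(\theta)$. Thus $h$ and
$\rho$ are continuous. Next, choose $i$ with $r_i=\underline r$. The
$i$th row of $Mh=\rho h$ gives
\[
\rho(\theta)\ge M_{i,i}(\theta)
=\frac{q+Q_{i,i}}{q+\theta\underline r}\to\infty
\quad\text{as }\theta\uparrow\theta_*.
\]

(iii) Multiply \eqref{eq:factor} by $\pi$ on the left and by
$h(\theta)$ on the right. Since $\pi Q=0$,
\[
-\theta\,\pi Rh(\theta)=(\rho(\theta)-1)\,\pi(qI+\theta R)h(\theta).
\]
The factor $\pi(qI+\theta R)h(\theta)$ is positive. As
$\theta\downarrow0$, we have $h(\theta)\to h(0)=\one/|S|$, so
$\pi Rh(\theta)\to\Delta/|S|>0$. Hence $\rho(\theta)<1$ for all small
$\theta>0$. \hfill$\blacksquare$

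\end{document}
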